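\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\regret}{\operatorname{Regret}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Full-Matrix Regret on Every Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Xia, Arora and Hazan showed that one online algorithm can match the full-matrix Adagrad bound on every time interval, up to a factor $\log T$. We determine the best possible guarantee of this kind. Let $A_I$ be the sum of the outer products of the gradients in an interval $I$. For a convex domain of diameter $D$ and gradients of norm at most $G$, our algorithm has regret
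$O(D\sqrt{\tr A_I}+D\sqrt{\|A_I\|_{\op}L_I}+GDL_I)$
on every $I$, where $L_I\le\log_2(2T)$. The logarithm multiplies only the largest eigenvalue of $A_I$, whereas in earlier interval bounds it multiplies the whole trace or a larger quantity. The algorithm needs neither $G$ nor $T$, and it extends to general norms. On the Euclidean ball we prove a lower bound that matches all three terms, for every prescribed matrix $A_I$ with $\|A_I\|_{\op}\ge 2G^2$.
\end{abstract}

\section{Introduction}

The regret of an adaptive gradient method is bounded in terms of the gradients that it actually meets. When the data change during training, one wants such a bound on every time interval, in terms of the gradients of that interval. Lu, Xia, Arora and Hazan \cite{lu} gave a full-matrix guarantee of this type for their algorithm SAMUEL.

Local guarantees have a price. In \cite{lu}, and in every other interval bound for general convex losses that we know, the regret of a learner who is told the interval in advance is \emph{multiplied} by a logarithmic factor. In one dimension such a factor cannot be avoided.

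This paper asks what the price is in higher dimension. We show that it is \emph{additive}, and that it is governed by the single direction in which the gradients are largest. If the gradients of a sufficiently long interval are spread over $\log T$ directions, then not knowing the interval costs only a constant factor.

\subsection{Statement of results}

Let $\nabla_\tau$ be the gradient of round $\tau$. For $I=[s,t]$ put $A_I=\sum_{\tau\in I}\nabla_\tau\nabla_\tau^\top$. The main theorem of \cite{lu} bounds the regret of SAMUEL to its experts by
\begin{equation}\label{eq:lu}
O\Big(D\log T\,\max\Big\{G\sqrt{\log T},\ \tr\big(A_I^{1/2}\big)\Big\}\Big),
\end{equation}
and with Adagrad experts the same expression bounds the total regret on $I$. Here we have rewritten their best-preconditioner term with the identity
$d\cdot\inf_{H\succ0,\,\tr H\le d}\tr(H^{-1}A)=(\tr A^{1/2})^2$ from \cite{duchi}.

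Our algorithm, STAIRS, guarantees on every interval that
\begin{equation}\label{eq:ours}
\regret(I)=O\Big(D\sqrt{\tr A_I}+D\sqrt{\|A_I\|_{\op}\,L_I}+G_tD\,L_I\Big),
\end{equation}
where $G_t=\max_{\tau\le t}\|\nabla_\tau\|_2$ and
\[
L_I=1+\log_2\frac{\tr A_{[1,t]}}{\max\{\tr A_I,\,G_t^2\}}\le\log_2(2t).
\]
Since $\|A\|_{\op}\le\tr A\le(\tr A^{1/2})^2$, this improves \eqref{eq:lu} by a factor of order at least $\sqrt{\log T}$ on every sequence. For isotropic gradients in high dimension the factor is $\sqrt d\log T$. The first term of \eqref{eq:ours} is the optimal regret on the ball for a learner who knows $I$, and it carries no logarithm. Theorem \ref{thm:main} gives the general form, with explicit constants, for any norm with a strongly convex regularizer.

Theorem \ref{thm:lower} shows that \eqref{eq:ours} is optimal on the ball for each matrix separately. Fix any $A\succeq0$ with $\|A\|_{\op}\ge2G^2$, and consider sequences made of $N$ blocks, each with matrix $A$. Under a mild requirement on the regret over all $N$ blocks, the best achievable regret per block is
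\[
\Theta\Big(D\sqrt{\tr A}+D\sqrt{\|A\|_{\op}\log(2N)}+GD\log(2N)\Big).
\]

The obstacle to \eqref{eq:ours} lies in the usual aggregation of experts. Its second-order term is $\sum_\tau\ip{\nabla_\tau}{x_\tau-x'_\tau}^2$, where $x_\tau$ and $x'_\tau$ are the predictions of the master and of an expert. Their difference moves with $\tau$, so the sum is bounded by $D^2\tr A_I$ but not by $D^2\|A_I\|_{\op}$. We instead write the prediction as a sum of residuals, one for each time scale, and run one mirror descent on all of them jointly. The analysis freezes the slow residuals at their values at the start of $I$. Every direction whose variance is multiplied by a logarithm is then fixed throughout the interval.

\subsection{When are local guarantees free?}

Let $D=1$, and let the gradients cycle through $r$ orthonormal vectors with arbitrary signs. An interval of length $n\ge r$ has $\tr A_I=n$ and $\|A_I\|_{\op}\le 2n/r$. The bound \eqref{eq:lu} is at least $\sqrt{rn}\log T$, and the best earlier bound in Table \ref{tab} is $\sqrt{n\log(2T/n)}$. Our bound is
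\[
O\Big(\sqrt{n\,(1+\log T/r)}+\log T\Big).
\]
For $r\ge\log T$ and $n\ge\log^2T$ this is $O(\sqrt n)$, as if the algorithm had been restarted at the first round of the interval. The same holds if the gradients have this form only inside $I$ and are arbitrary unit vectors elsewhere.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|}
\hline
Algorithm & Regret over $I$\\ \hline
Daniely et al.\ \cite{daniely} & $G\sqrt{|I|}\,\log T$\\
Jun et al.\ \cite{jun} & $G\sqrt{|I|\log T}$\\
Aggarwal \cite{aggarwal} & $G\sqrt{|I|\log(2T/|I|)}$\\
Lu et al.\ \cite{lu} & $\tr(A_I^{1/2})\,\log T$\\
Cutkosky \cite{cut20}, Jacobsen et al.\ \cite{jacobsen} & $\sqrt{\tr A_I}\cdot\operatorname{polylog}T$\\ \hline
STAIRS (this paper) & $\sqrt{\tr A_I}+\sqrt{\|A_I\|_{\op}L_I}$\\ \hline
\end{tabular}
\caption{Interval regret for convex losses and $D=1$. Constants and additive terms $G\operatorname{polylog}T$ are omitted.}
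\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Adaptive Gradient Methods.}
Adaptive preconditioning is due to Duchi et al.\ \cite{duchi} and to McMahan and Streeter \cite{ms}. Cutkosky \cite{cutfull} pointed out that the full-matrix Adagrad bound $D\tr A^{1/2}$ is never better than the scalar bound $D\sqrt{\tr A}$. Accordingly, the interval bound of \cite{cut20} already implies \eqref{eq:lu} up to logarithms. In \eqref{eq:ours} the matrix does give a better bound than its trace can. Over the full horizon, bounds that involve the variance of the gradients along the comparator appear in \cite{metagrad,co18,cs19,mk20}.

\paragraph{Adaptive Regret.}
Regret on intervals was introduced by Hazan and Seshadhri \cite{hs}. Bounds that scale with $|I|$ were obtained in \cite{daniely,jun}, and bounds that scale with $\tr A_I$ in \cite{cut20}. Recent work adds movement costs \cite{jacobsen}, and gradient variation for smooth losses \cite{xie}. Aggarwal \cite{aggarwal} obtains the factor $\sqrt{\log(2T/|I|)}$ when $G$ and $T$ are known, and proves a lower bound for noisy gradients under a full-horizon requirement. Several of these papers also allow moving comparators, which we do not consider. In all of them the logarithm multiplies the leading term of the regret to a fixed comparator.

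\paragraph{Sources of the Techniques.}
Each level of our algorithm is a bettor whose betting vector is learned by gradient steps on the logarithmic loss, as in \cite{co18,cs19}. Adding the iterates of several learners comes from \cite{cut19}, and was used for interval regret in \cite{cut20}. Stacking predictors by time scale goes back to Kapralov and Panigrahy \cite{kp}. Entropy with one learning rate per coordinate is used in \cite{bubeck,clw}, and tracking by Bregman projection onto weights with a floor is from \cite{hw}. Our lower bound builds on the trade-off between loss and regret studied in \cite{evendar,kp}. The new steps are a joint projection on all partial sums, which enforces the constraint without altering the gradients, and the frozen comparator of Lemma \ref{lem:interval}.

\section{Setting and Preliminaries}

\paragraph{Online convex optimization.}
In round $\tau$ the learner picks $x_\tau$ in a compact convex set $\K\subset\R^d$. The adversary picks a convex loss $\ell_\tau$, and the learner sees a subgradient $\nabla_\tau$ of $\ell_\tau$ at $x_\tau$. For an interval $I$,
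\[
\regret(I)=\sum_{\tau\in I}\ell_\tau(x_\tau)-\min_{u\in\K}\sum_{\tau\in I}\ell_\tau(u).
\]
We translate $\K$ so that $0\in\K$, and write $\W=\K-\K$. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The Bregman divergence of a function $\psi$ is $B_\psi(v,w)=\psi(v)-\psi(w)-\ip{\nabla\psi(w)}{v-w}$.

\begin{assumption}\label{as}
The learner has a differentiable $\psi:\R^d\to\R$ that is $1$-strongly convex for $\|\cdot\|$, and a number $D>0$ such that $B_\psi(v,w)\le2D^2$ for all $v,w\in\W$.
\end{assumption}

In the \emph{Euclidean case}, $\psi=\frac12\|\cdot\|_2^2$ and $D$ is the diameter of $\K$. In general $2\|v\|^2\le B_\psi(v,-v)$, so $\|v\|\le D$ on $\W$. No bound on the gradients is assumed.

\paragraph{Strong and weak variance.}
For $I=[s,t]$ and $A\succeq0$ define
\[
V_I=\sum_{\tau\in I}\|\nabla_\tau\|_*^2,\qquad
\sigma(A)=\max_{v\in\W}\sqrt{v^\top Av},\qquad \sigma_I=\sigma(A_I).
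\]
We call $\sigma_I^2$ the weak variance of $I$. It is at most $D^2V_I$. In the Euclidean case $V_I=\tr A_I$ and $\sigma_I^2\le D^2\|A_I\|_{\op}$, with equality for a ball. Finally, put
\[
V_t=V_{[1,t]},\qquad G_t=\max_{\tau\le t}\|\nabla_\tau\|_*,\qquad
L_I=1+\log_2\frac{V_t}{\max\{V_I,G_t^2\}}\in[1,\log_2(2t)],
\]
with $L_I=1$ if $G_t=0$.

\section{An Optimal Adaptive Regret Algorithm}

We describe the algorithm for $D=1$. In general, run it with the same gradients on $\K/D$ and the regularizer $x\mapsto\psi(Dx)/D^2$, and multiply its predictions by $D$.

The algorithm keeps a scale $b$ of order $\sqrt{V_t}$, and levels $j=0,\dots,m$ with parameters
\[
b_j=2^{-j}b,\qquad \eta_j=(j+1)/b_j .
\]
Level $j$ is responsible for the intervals on which the regret should be about $b_j$. Its state is an activity $p_j>0$ and a residual $z_j\in\R^d$. The prediction is the sum of the residuals. The joint state $\omega=(p_j,z_j)_{j\le m}$ is kept in the compact convex set
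\[
\Omega_m=\big\{\omega:\ 4^{-j}\le p_j\le1,\ \ z_j\in p_j\W,\ \ z_0+\dots+z_j\in\K\ \text{ for all } j\le m\big\}.
\]
Level $j$ has the regularizer $b_j\,p\,\psi(z/p)+(p\ln p-p)/\eta_j$, which is convex and differentiable on $\{p>0\}$. Its Bregman divergence is
\begin{equation}\label{eq:div}
\Delta_j\big((q,qv),(p,pw)\big)=b_j\,q\,B_\psi(v,w)+\frac1{\eta_j}\Big(q\ln\frac qp-q+p\Big).
\end{equation}
We write $\Delta$ for the sum of the $\Delta_j$ over the current levels.

\begin{algorithm}[ht]
\caption{STrongly AdaptIve Residual Sums (STAIRS)}
\label{alg}
\begin{algorithmic}
\STATE Initialize $b=0$, $m=0$, $(p_0,z_0)=(1,0)$.
\FOR{$\tau=1,2,\dots$}
\STATE Predict $x_\tau=z_0+\dots+z_m$ and receive $\nabla_\tau$.
\IF{$V_\tau>b^2/4$}
\STATE (Restart.) Set $b=4\sqrt{V_\tau}$, then $m=\max\{j:\eta_jG_\tau\le1/2\}$.
\STATE Set $(p_j,z_j)=(4^{-j},0)$ for all $j\le m$.
\ELSIF{$b>0$}
\STATE Set $m=\max\{j:\eta_jG_\tau\le1/2\}$ and discard the levels above $m$.
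\STATE For each $j\le m$, put $w_j=z_j/p_j$ and $c_j=1-\eta_j\ip{\nabla_\tau}{w_j}$, and define $\tilde p_j,\tilde w_j$ by
\[
\tilde p_j=c_jp_j,\qquad \nabla\psi(\tilde w_j)=\nabla\psi(w_j)-\frac{\nabla_\tau}{b_jc_j}.
\]
\STATE With $\tilde\omega=(\tilde p_j,\tilde p_j\tilde w_j)_{j\le m}$, move to the state $\arg\min_{\omega\in\Omega_m}\Delta(\omega,\tilde\omega)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

All steps are well defined. Whenever $m$ is computed we have $2G_\tau\le2\sqrt{V_\tau}\le b$, so $m\ge0$. Between restarts $m$ can only decrease. Also $c_j\ge1/2$, and $\nabla\psi$ is a bijection of $\R^d$ by strong convexity.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, for every sequence of convex losses and every interval $I=[s,t]$, Algorithm \ref{alg} satisfies
\[
\regret(I)\le 76\,D\sqrt{V_I}+36\,\sigma_I\sqrt{L_I}+217\,G_tD\,L_I .
\]
\end{theorem}

All proofs are in the appendix. The constants have not been optimized.

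\begin{remark}
Since $2^m\le b/(2G_t)\le2\sqrt t$, the algorithm stores $O(d\log t)$ numbers. Each round uses one gradient and one convex program over $\Omega_m$, which we assume is solved exactly. In general this program is more expensive than a projection onto $\K$. In the Euclidean case with $\K$ a ball about the origin, projecting every $z_j$ onto the span of $\tilde w_0,\dots,\tilde w_m$ preserves feasibility and does not increase the objective. A round then takes $O(d\log^2t)$ operations and a convex program in $O(\log^2t)$ variables. Unlike SAMUEL, the algorithm is not a wrapper around black-box experts.
\end{remark}

\subsection{Consequences for Adaptive Gradient Methods}

\paragraph{Full-matrix regret.}
The Euclidean case gives the bound announced in the introduction. It also recovers the worst-case static rate of \cite{aggarwal} for exact gradients, without knowledge of $G$ or $T$.

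\begin{corollary}\label{cor:full}
In the Euclidean case, Algorithm \ref{alg} satisfies \eqref{eq:ours} on every interval $I=[s,t]$. In particular:
\begin{enumerate}
\item[(a)] if $\tr A_I\ge\max\{L_I\|A_I\|_{\op},\,L_I^2G_t^2\}$, then $\regret(I)=O(D\sqrt{\tr A_I})$;
\item[(b)] in all cases, $\regret(I)=O\big(G_tD\sqrt{|I|\log(2t/|I|)}\big)$.
\end{enumerate}
\end{corollary}

\paragraph{Regret on the simplex.}
With expert advice, the weak variance involves only one pair of experts.

\begin{corollary}\label{cor:simplex}
Let $\K$ be the probability simplex in dimension $d\ge3$, and let $\|\cdot\|=\|\cdot\|_1$. For a suitable $\psi$, on every interval $I=[s,t]$,
\[
\regret(I)=O\Bigg(\sqrt{\log d\sum_{\tau\in I}\|\nabla_\tau\|_\infty^2}
+\sqrt{L_I\max_{i,j}\sum_{\tau\in I}(\nabla_{\tau,i}-\nabla_{\tau,j})^2}
+G_tL_I\sqrt{\log d}\Bigg).
\]
\end{corollary}

\section{A Matching Lower Bound}

This section concerns the Euclidean case. Fix $G>0$, a matrix $A\succeq0$, and integers $N,n\ge1$. Split $T=Nn$ rounds into $N$ consecutive blocks of length $n$. Call a sequence of linear losses \emph{admissible} if all gradients have norm at most $G$ and $A_I=A$ for every block $I$.

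Gradient descent restarted in each block has regret $O(D\sqrt{\tr A})$ per block. A lower bound must therefore also use the guarantee on some longer interval. We ask only that the regret on $[1,T]$ be at most $N^{3/4}$ times the bound for one block. The natural growth rate is $N^{1/2}$.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $\K$ have diameter $D>0$, and let $e$ be a unit vector with $De\in\W$. Let $A\succeq2G^2ee^\top$ and $n\ge\log_2^2(2N)+d+2\tr A/G^2$. Suppose that on every admissible sequence an algorithm has expected regret at most $B$ on each block, and at most $N^{3/4}B$ on $[1,T]$. Then
\[
B\ge c\Big(\sigma(A)\sqrt{\log(2N)}+GD\log(2N)\Big).
\]
If $\K$ is a ball, the condition on $A$ can be met whenever $\|A\|_{\op}\ge2G^2$, and
\[
B\ge c\Big(D\sqrt{\tr A}+D\sqrt{\|A\|_{\op}\log(2N)}+GD\log(2N)\Big).
\]
\end{theorem}

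On an admissible sequence each block has $L_I\le\log_2(2N)$, while $[1,T]$ has matrix $NA$ and $L_{[1,T]}=1$. By Theorem \ref{thm:main}, STAIRS meets both hypotheses with
\[
B=76D\sqrt{\tr A}+36\,\sigma(A)\sqrt{\log_2(2N)}+217\,GD\log_2(2N).
\]
So the last two terms of Theorem \ref{thm:main} are necessary on every convex domain, and on the ball the whole bound is optimal up to a universal constant.

\section{Conclusion}

We have shown that competing on every interval adds $\sigma_I\sqrt{L_I}+G_tDL_I$ to the regret bound of a learner who knows the interval, up to constants, and that in the Euclidean case no smaller addition suffices. This settles full-matrix interval regret on the ball.

One question remains for diagonal preconditioners. On a box, a separate copy of STAIRS in each coordinate gives the diagonal Adagrad bound on every interval, but with a logarithm in each coordinate. We do not know whether these logarithms can also be collected into a single weak-variance term.

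\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $u\in\K$. By convexity it suffices to bound $R(I)$, where
\[
R(J)=\sum_{\tau\in J}\ip{\nabla_\tau}{x_\tau-u}.
\]
Rescaling $\K$ to $\K/D$ divides both $R(I)$ and the claimed bound by $D$. We may thus assume $D=1$, so that $\|v\|\le1$ and $B_\psi(v,w)\le2$ for $v,w\in\W$.

We start with one level in one round, before the projection.

\begin{lemma}\label{lem:step}
Suppose that level $j$ is updated in round $\tau$ from $\omega_j=(p_j,z_j)$ to $\tilde\omega_j=(\tilde p_j,\tilde p_j\tilde w_j)$. For every $\omega_j^*=(q,qv)$ with $q>0$ and $v\in\W$,
\[
\ip{\nabla_\tau}{z_j-qv}\le\Delta_j(\omega_j^*,\omega_j)-\Delta_j(\omega_j^*,\tilde\omega_j)
+q\,\eta_j\ip{\nabla_\tau}{v}^2+\frac{2q}{b_j}\|\nabla_\tau\|_*^2 .
\]
\end{lemma}

\begin{proof}
We have $|\eta_j\ip{\nabla_\tau}{w}|\le1/2$ on $\W$, so $f(w)=-\eta_j^{-1}\ln(1-\eta_j\ip{\nabla_\tau}{w})$ is defined and convex there. Its gradient at $w_j$ is $h=\nabla_\tau/c_j$, and $\|h\|_*\le2\|\nabla_\tau\|_*$.

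The update says that $\nabla\psi(w_j)-\nabla\psi(\tilde w_j)=h/b_j$. The three-point identity and strong convexity give
\begin{align*}
b_j\big(B_\psi(v,\tilde w_j)-B_\psi(v,w_j)\big)
&=\ip{h}{v-\tilde w_j}-b_jB_\psi(\tilde w_j,w_j)\\
&\le\ip{h}{v-w_j}+\|h\|_*\|w_j-\tilde w_j\|-\frac{b_j}2\|w_j-\tilde w_j\|^2\\
&\le f(v)-f(w_j)+\frac2{b_j}\|\nabla_\tau\|_*^2 .
\end{align*}
When $p_j$ is replaced by $c_jp_j$, the second term of \eqref{eq:div} changes by
\[
\frac{-q\ln c_j+(c_j-1)p_j}{\eta_j}=qf(w_j)-\ip{\nabla_\tau}{z_j}.
\]
Adding $q$ times the first display to the second yields
\[
\Delta_j(\omega_j^*,\tilde\omega_j)-\Delta_j(\omega_j^*,\omega_j)\le qf(v)-\ip{\nabla_\tau}{z_j}+\frac{2q}{b_j}\|\nabla_\tau\|_*^2 .
\]
Finally $f(v)\le\ip{\nabla_\tau}{v}+\eta_j\ip{\nabla_\tau}{v}^2$, because $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:interval}
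Let $J$ be an interval that contains no restart and has scale $b>0$. Let $k\ge0$ satisfy $\eta_kG_\tau\le1/2$ for all $\tau\in J$. Then
\[
R(J)\le6b_k+\frac{6V_J+2(k+1)\sigma_J^2}{b_k}.
\]
\end{lemma}

\begin{proof}
Let $m_\tau$ be the value of $m$ computed in round $\tau$. It is nonincreasing on $J$ and at least $k$. Let $(\bar p_j,\bar z_j)_j$ be the state at the start of $J$, and put $y=\sum_{j<k}\bar z_j\in\K$.

\emph{The comparator.} Define a fixed state $\omega^*=(q_j,q_jv_j)_j$ by
\[
(q_j,v_j)=\begin{cases}
(\bar p_j,\ \bar z_j/\bar p_j)& j<k,\\
(1,\ u-y)& j=k,\\
(4^{-j},\ 0)& j>k.
\end{cases}
\]
Every $v_j$ lies in $\W$. The partial sum $\sum_{i\le j}q_iv_i$ equals $\sum_{i\le j}\bar z_i\in\K$ for $j<k$, and equals $u$ for $j\ge k$. Hence, for each $\tau\in J$, the restriction of $\omega^*$ to levels $0,\dots,m_\tau$ lies in $\Omega_{m_\tau}$, and its residuals sum to $u$.

\emph{Telescoping.} Let $\Phi_\tau\ge0$ be $\Delta(\omega^*,\omega)$ for the state $\omega$ at the start of round $\tau$, summed over the levels then present. Discarding levels removes nonnegative terms from this sum. The projection step returns a state $\omega^+$ with $\Delta(\omega^*,\omega^+)\le\Delta(\omega^*,\tilde\omega)$, by the Pythagorean inequality for Bregman projections onto a convex set that contains $\omega^*$.

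Let $x'_\tau\in\K$ be the sum of the residuals of levels $0,\dots,m_\tau$ at the start of round $\tau$. Summing Lemma \ref{lem:step} over these levels gives
\begin{equation}\label{eq:tele}
\ip{\nabla_\tau}{x'_\tau-u}\le\Phi_\tau-\Phi_{\tau+1}
+\sum_{j\le k}\eta_j\ip{\nabla_\tau}{v_j}^2+2\|\nabla_\tau\|_*^2\sum_j\frac{q_j}{b_j}.
\end{equation}

\emph{The variance terms.} Each $v_j$ is a fixed vector of $\W$, so $\sum_{\tau\in J}\ip{\nabla_\tau}{v_j}^2\le\sigma_J^2$. Moreover
\[
\sum_{j\le k}\eta_j\le\frac{2(k+1)}{b_k},\qquad
\sum_j\frac{q_j}{b_j}\le\frac2{b_k}+\sum_{j>k}\frac{2^{-j}}b\le\frac3{b_k}.
\]
Summed over $J$, the last two terms of \eqref{eq:tele} are therefore at most $(2(k+1)\sigma_J^2+6V_J)/b_k$.

\emph{The initial divergence.} At the start of $J$, the levels $j<k$ contribute nothing to $\Phi$. Since $4^{-k}\le\bar p_k\le1$, level $k$ contributes at most
\[
2b_k+\frac{k\ln4}{\eta_k}\le4b_k .
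\]
Since $q_j\le\bar p_j\le1$ for $j>k$, each such level contributes at most
\[
2\cdot4^{-j}b_j+\frac{b_j}{j+1}\le b_j .
\]
These last contributions sum to at most $b_k$. So $\Phi\le5b_k$ at the start of $J$.

\emph{Discarded levels.} We have $x_\tau=x'_\tau$ unless levels are discarded in round $\tau$. In that case $x_\tau-x'_\tau\in\W$, so
\[
\ip{\nabla_\tau}{x_\tau-x'_\tau}\le G_\tau\le b_{m_\tau}/2 .
\]
These rounds have distinct values $m_\tau\ge k$, so together they contribute at most $b_k$. Summing \eqref{eq:tele} over $J$ and adding this contribution proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $G_t=0$ there is nothing to prove. Otherwise write $L=L_I$ and
\[
\beta=\sqrt{V_I}+\sigma_I\sqrt L+6G_tL .
\]

\emph{Intervals without a restart.} We claim that $R(J)\le18\beta$ for every interval $J\subseteq I$ that contains no restart. Let $b$ be the scale on $J$. If $b=0$, all gradients in $J$ vanish and the claim holds. Otherwise $b\le4\sqrt{V_t}$, and $\sigma_J^2\le V_J\le b^2/4$. Lemma \ref{lem:interval} always applies with $k=0$, and gives
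\begin{equation}\label{eq:top}
R(J)\le8b .
\end{equation}
This proves the claim if $b<\beta$.

If $b\ge\beta$, choose $k\ge0$ with $\beta\le b_k<2\beta$. Then
\[
2^k\le\frac b\beta\le\frac{4\sqrt{V_t}}{\max\{\sqrt{V_I},G_t\}}=2^{2+(L-1)/2},
\]
so $k+1\le3L$. Hence $2(k+1)G_t\le\beta\le b_k$, that is, $\eta_kG_t\le1/2$. Lemma \ref{lem:interval} now gives
\[
R(J)\le12\beta+\frac{6(V_I+L\sigma_I^2)}\beta\le18\beta .
\]

\emph{General intervals.} If $I$ contains no restart, we are done. Otherwise let $r_1<\dots<r_n$ be its restart rounds. The part of $I$ before $r_1$ and the part after $r_n$ contribute at most $18\beta$ each. Round $r_1$ contributes at most $G_t$.

For $2\le i\le n$, the rounds strictly between $r_{i-1}$ and $r_i$ have scale $4\sqrt{V_{r_{i-1}}}$, and the restart rule gives $V_{r_i}>4V_{r_{i-1}}$. By \eqref{eq:top},
\[
R([r_{i-1}+1,r_i])\le32\sqrt{V_{r_{i-1}}}+\|\nabla_{r_i}\|_*\le17\sqrt{V_{r_i}} .
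\]
These bounds sum to at most $34\sqrt{V_{r_n}}$. They are present only if $n\ge2$, and then $V_I\ge V_{r_n}-V_{r_{n-1}}\ge\frac34V_{r_n}$. Their sum is thus at most $40\sqrt{V_I}$. Altogether
\[
R(I)\le36\beta+G_t+40\sqrt{V_I}\le76\sqrt{V_I}+36\,\sigma_I\sqrt L+217\,G_tL .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:full}}

\begin{proof}
Substituting $V_I=\tr A_I$ and $\sigma_I^2\le D^2\|A_I\|_{\op}$ in Theorem \ref{thm:main} gives \eqref{eq:ours}, and (a) follows.

For (b), assume $G_t>0$ and put $n=|I|$, $\lambda=\log_2(2t/n)\ge1$ and $\rho=nG_t^2/\max\{V_I,G_t^2\}\in[1,n]$. If $\lambda>n$, the trivial bound $G_tDn$ suffices. Otherwise note that $V_t\le tG_t^2$ implies $L_I\le\lambda+\log_2\rho$. Therefore
\[
V_IL_I\le nG_t^2\,\frac{\lambda+\log_2\rho}\rho\le2nG_t^2\lambda,
\qquad L_I\le\lambda+\log_2n=O(\sqrt{n\lambda}).
\]
Since $\sigma_I^2\le D^2V_I$, all three terms of Theorem \ref{thm:main} are $O(G_tD\sqrt{n\lambda})$.
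\end{proof}

\subsection{Proof of Corollary \ref{cor:simplex}}

\begin{proof}
Let $\alpha=1+1/\ln d\in(1,2]$ and $\psi(x)=\frac92(\ln d)\|x\|_\alpha^2$. The function $\frac12\|x\|_\alpha^2$ is $(\alpha-1)$-strongly convex for $\|\cdot\|_\alpha$ (see \cite{orabona}), and $\|x\|_1\le d^{\alpha-1}\|x\|_\alpha\le3\|x\|_\alpha$. So $\psi$ is $1$-strongly convex for $\|\cdot\|_1$. For $v,w\in\W$,
\[
B_\psi(v,w)\le\tfrac92(\ln d)\big(\|v\|_\alpha+\|w\|_\alpha\big)^2\le72\ln d .
\]
Assumption \ref{as} thus holds with $D=6\sqrt{\ln d}$. The convex function $v^\top A_Iv$ attains its maximum over $\W$ at a difference of two vertices of the simplex. Now apply Theorem \ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

The losses are linear, so replacing each prediction by its mean over the algorithm's randomness preserves the expected regret on every fixed sequence. We may therefore assume that the algorithm is deterministic.

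A \emph{random block} is a finitely supported martingale difference sequence $g_1,\dots,g_n$ all of whose realizations satisfy $\|g_i\|_2\le G$ and $\sum_ig_ig_i^\top=A$. Given a random block and a point $u_0\in\K$, put
\[
S=\sum_ig_i,\qquad Z=\max_{u\in\K}\ip{S}{u_0-u}\ge0 .
\]

\begin{lemma}\label{lem:tail}
Under the hypotheses of Theorem \ref{thm:lower}, $\E Z\le B$. If $B>0$, then also $\Pr[Z\ge2B]\le N^{-1/4}$.
\end{lemma}

\begin{proof}
Fix any history of fewer than $N$ admissible blocks, and play the random block next. Let $X=\sum_i\ip{g_i}{x_i-u_0}$, where $x_i$ are the predictions in this block. Then $\E X=0$. The regret on the block is $X+Z$. It is at most $B$, because every realization extends to an admissible sequence. Hence $\E Z\le B$.

Let $\pi=\Pr[Z\ge2B]$, which does not depend on the history. On this event $X\le-B$, so
\[
\E\max\{X,0\}=\E\max\{-X,0\}\ge\pi B .
\]
Some realization therefore has $X\ge\pi B$. Choose such a realization in each of the $N$ blocks in turn. The resulting admissible sequence has regret at least $N\pi B$ against $u_0$. So $N\pi B\le N^{3/4}B$.
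\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Any matrix $A'$ with $0\preceq A'\preceq A$ is a sum of at most $d+\tr A/G^2$ terms $a_ia_i^\top$ with $\|a_i\|_2\le G$. To see this, split each eigenvalue $\lambda$ into $\lceil\lambda/G^2\rceil$ equal parts. To \emph{complete} a partial block whose matrix is $A-A'$, we append these $a_i$ with independent uniform signs, and then zeros. By symmetry, for any fixed $v$ and conditionally on the partial block, completion does not decrease $\ip Sv$ with probability at least $1/2$.

Put $q=\max\{1,\lfloor\frac14\log_{22}N\rfloor\}$. Then $q=\Theta(\log(2N))$ and $q\le\log_2(2N)$. The partial blocks below have at most $q^2+\tr A/G^2$ rounds, so their completions fit into $n$ rounds. We use the following consequence of Lemma \ref{lem:tail}: for $z>0$,
\begin{equation}\label{eq:crit}
\Pr[Z\ge z]>22^{-q}\quad\Longrightarrow\quad B\ge z/22 .
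\end{equation}
Indeed, $B\ge\E Z\ge22^{-q}z>0$, which suffices if $q=1$. If $q\ge2$, then $22^{-q}\ge N^{-1/4}$, and the second part of the lemma forces $2B>z$.

\emph{The weak-variance term.} Write $\sigma=\sigma(A)>0$, and choose $u_0,u_1\in\K$ such that $v=u_0-u_1$ satisfies $v^\top Av=\sigma^2$. Put $a=Av/\sigma$. Then $\ip av=\sigma$, and $aa^\top\preceq A$ by Cauchy--Schwarz. Let $r=\lceil\|A\|_{\op}/(qG^2)\rceil$. Play $qr$ gradients $\pm a/\sqrt{qr}$ with independent uniform signs, and complete the block. These gradients have norm at most $G$.

Divide the signs into $q$ groups of size $r$. The sum $Y$ of a group has $\E Y^2=r$ and $\E Y^4\le3r^2$. The Paley--Zygmund inequality and symmetry give $\Pr[Y\ge\sqrt r/2]\ge3/32$. So with probability at least $\frac12(3/32)^q>22^{-q}$ we have $Z\ge\ip Sv\ge\sigma\sqrt q/2$. By \eqref{eq:crit},
\[
B\ge\sigma\sqrt q/44 .
\]

\emph{The term $GD\log(2N)$.} Choose $u_0,u_1\in\K$ with $u_0-u_1=De$. For $q^2$ rounds, play $Ge/q$ with probability $q/(q+1)$ and $-Ge$ with probability $1/(q+1)$, except that all gradients after the first $-Ge$ are zero. This is a martingale difference sequence, and its matrix is at most $2G^2ee^\top\preceq A$. Complete the block.

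The value $-Ge$ is never drawn with probability $(1+1/q)^{-q^2}\ge\exp(-q)$. So $Z\ge D\ip Se\ge GDq$ with probability at least $\frac12\exp(-q)>22^{-q}$. By \eqref{eq:crit},
\[
B\ge GDq/22 .
\]

\emph{The trace term.} Let $\K$ be a ball with center $u_0$, and complete the empty block. Then $Z=\frac D2\|S\|_2$, $\E\|S\|_2^2=\tr A$, and
\[
\E\|S\|_2^4=(\tr A)^2+2\sum_{i\ne j}\ip{a_i}{a_j}^2\le3(\tr A)^2 .
\]
H\"older's inequality gives $\E\|S\|_2\ge(\E\|S\|_2^2)^{3/2}/(\E\|S\|_2^4)^{1/2}\ge\sqrt{\tr A/3}$. By Lemma \ref{lem:tail},
\[
B\ge D\sqrt{\tr A/12}.
\]

Averaging the first two bounds proves the first claim. For a ball we may take $e$ to be a top eigenvector of $A$, and $\sigma(A)=D\sqrt{\|A\|_{\op}}$. Averaging all three bounds then proves the second claim.
\end{proof}

\end{document}
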